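# A Two-Orbit Proof of Basis Recovery for Orthogonally Decomposable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belkin, Rademacher and Voss proved that the gradient iteration of an orthogonally decomposable function converges to a hidden basis vector from almost every starting point. We prove this theorem, under the same hypotheses, in about a page. The proof rests on one inequality, which says that the iteration pushes two orbits apart in logarithmic coordinates. It needs no classification of fixed points, no linearization and no stable manifold theorem. The same inequality gives their perturbation theorem, with the same accuracy and with the number of steps between random jumps logarithmic rather than linear in the inverse jump size.

## 1. Introduction

The power method for symmetric matrices works for a simple reason: in the eigenbasis, each step multiplies the ratio of two coordinates by a fixed number. For orthogonally decomposable tensors the explanation is almost as short, since suitably weighted ratios are raised to a fixed power [1].

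Belkin, Rademacher and Voss [2] extended these methods to *orthogonally decomposable* (odeco) functions
$$F(u)=\sum_{i=1}^m g_i(\langle u,e_i\rangle),$$
where the $e_i$ are unknown orthonormal vectors and each $|g_i(\sqrt x)|$ is strictly convex. Their main theorem states that the *gradient iteration* $u\mapsto\nabla F(u)/\|\nabla F(u)\|$ finds one of the $e_i$ from almost every starting point. In this generality the orbit has no closed form, and the fastest growing coordinate can change from step to step.

The proof in [2] enumerates $2^m-1$ fixed points, computes the Jacobian at each, and applies the stable manifold theorem. A separate divergence argument then eliminates coordinates one at a time. We know of no later proof, but a shorter one can be assembled from published tools. Ascent for convex functions on the sphere [6] leads to convergence to a fixed point, and saddle avoidance theorems [8, 10] exclude the unstable ones; see [7] for this scheme in a related problem. That route still requires analyzing and linearizing at the fixed points, and it rests on the center-stable manifold theorem [4].

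We instead compare two orbits with each other. Given two vectors of equal norm, the first is at least as large in one coordinate and at most as large in another. Convexity reinforces both differences, so the vectors move apart. This makes the set of orbits that keep two large coordinates forever too thin to have positive measure.

| | Proof in [2] | This paper |
|---|---|---|
| An orbit is compared with | a fixed point | a second orbit |
| Exceptional orbits | Jacobians, stable manifolds, divergence criterion | Lemma 4.1 and Fubini's theorem |
| Preimages of null sets | bijectivity, inverse function theorem | Lemma 4.1 |
| Random jumps | three cases | Lemma 4.1 for opposite jumps |
| Steps per jump of size $\sigma$ | proportional to $1/\sigma$ | proportional to $\log(1/\sigma)$ |

Several ingredients are borrowed. The statements, the algorithm and the rapid decay of small coordinates come from [2], as does the use of cross ratios, there taken against a fixed point. Our distance is a form of Hilbert's projective metric, which is usually used to prove contraction [3, 9]. Showing that a trapped set is thin by following two orbits is a classical idea from invariant manifold theory, and Jin et al. [5] used it for perturbed gradient descent. Pulling back null sets is the usual last step [2, 8, 10]. Our contribution is to show that the expansion holds between two moving orbits, and that the small coordinates decay too fast to disturb it.

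**Organization of the paper.** Section 2 states the results, and Section 3 determines the maxima of $|F|$. Section 4, which does not depend on Section 3, proves the main theorem and the convergence rate. Section 5 states the perturbation theorem, which is proved in Appendix A. No result of [2] is used in the proofs.

## 2. The recovery problem and the main results

Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathbb R^d$, where $d\ge2$, and let $1\le m\le d$. Write $u_i=\langle u,e_i\rangle$ and $|u|=\sum_i|u_i|e_i$, and identify $\mathbb R^m$ with the span of $e_1,\dots,e_m$. For $S\subset[m]$, let $P_S$ project onto the coordinates in $S$, and let $Q_S$ project onto all the others.

As in [2], let $F(u)=\sum_{i\le m}g_i(u_i)$ on the unit ball, where each $g_i\in C^2([-1,1])$ satisfies the following assumptions.

1. $g_i$ is even or odd.
2. $\frac{d^2}{dx^2}g_i(\sqrt x)$ is positive throughout $(0,1]$ or negative throughout $(0,1]$.
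3. $g_i(\sqrt x)$ has right derivative $0$ at $x=0$.
4. $g_i(0)=0$.

Put $h_i(x)=\pm g_i(\sqrt x)$, with the sign chosen so that $h_i''>0$. Then $h_i$ and $h_i'$ increase continuously and strictly from $0$, and $|g_i(t)|=h_i(t^2)$. The function $f_i(t):=2h_i'(t^2)$ is continuous on $[0,1]$, vanishes at $0$, and has a continuous positive derivative on $(0,1]$. For $i>m$ set $g_i=h_i=f_i=0$.

The gradient iteration is $G(u)=\nabla F(u)/\|\nabla F(u)\|$, with $G(u)=u$ if $\nabla F(u)=0$. When $\nabla F(u)\neq0$,
$$|G_i(u)|=\frac{|u_i|\,f_i(|u_i|)}{\|\nabla F(u)\|}.\tag{2.1}$$
In particular $|G(u)|$ depends only on $|u|$. We write $u(n)=G^n(u)$. Convergence is understood up to signs, as in [2], so we follow $|u(n)|$.

### 2.1. Statement of the results

The four theorems below are due to [2]. The second is the main one.

**Theorem 2.1 (Maxima).** *The local maxima of $|F|$ on $S^{d-1}$ are exactly $\pm e_1,\dots,\pm e_m$.*

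**Theorem 2.2 (Stability).** *Each of $e_1,\dots,e_m$ is an attracting fixed point of $u\mapsto|G(u)|$. For almost every $u\in S^{d-1}$ there is $j\in[m]$ such that $|u(n)|\to e_j$.*

**Theorem 2.3 (Rate).** *If $|u(n)|\to e_j$ with $j\in[m]$, then the convergence is superlinear. If moreover $r>2$ and the functions $x\mapsto|g_i(x^{1/r})|$ are convex on $[0,1]$, then its order is at least $r-1$.*

**Theorem 2.4 (Perturbation, informal).** *Suppose that the $h_i''$ lie between two power functions, and that $\nabla F$ is known up to a sufficiently small uniform error $\epsilon$. Then the gradient iteration with random jumps recovers all of $e_1,\dots,e_m$, up to sign and order, with error $O(\epsilon)$, in polynomial time and with high probability.*

The precise form of the last statement is Theorem 5.1.

## 3. Maxima of odeco functions

*Proof of Theorem 2.1.* Let $j\in[m]$, let $u$ be a unit vector, and put $s=1-u_j^2$. Then
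$$|F(u)|\le h_j(1-s)+\sum_{i\ne j}h_i(s)=|F(\pm e_j)|-h_j'(1)s+o(s),$$
so $\pm e_j$ are strict local maxima.

Conversely, let $u$ be a local maximum of $|F|$. Replacing $F$ by $-F$ if necessary, assume $F(u)\ge0$. Then $u$ is also a local maximum of $F$. We have $P_{[m]}u\ne0$, since otherwise rotating $u$ towards $e_1$ would increase $|F|$ from $0$. Hence some term $g_i(u_i)$ is positive.

Suppose $u_j\ne0$ for some $j\ne i$. Replace $u_i^2,u_j^2$ by $u_i^2+x,\ u_j^2-x$, keeping all signs. Up to a constant, $F$ becomes
$$h_i(u_i^2+x)+\operatorname{sign}(g_j(u_j))\,h_j(u_j^2-x).$$
This is strictly convex in $x$ if $g_j(u_j)>0$, and strictly increasing otherwise. In neither case is $x=0$ a local maximum. So $u=\pm e_i$. ∎

## 4. Convergence of the gradient iteration

The argument has three parts.

**Small coordinates disappear.** A coordinate that falls below a threshold tends to zero. An exceptional orbit therefore keeps a set $S$ of at least two coordinates large forever.

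**Two orbits cannot both be trapped.** Distinct points with the same small coordinates separate exponentially on $S$. At most one of them can keep all of $S$ large.

**Null sets pull back to null sets.** The same expansion makes the inverse of $G$ Lipschitz in logarithmic coordinates.

### 4.1. Expansion between two points

Let $\emptyset\ne S\subset[m]$, and let $v,w$ lie in the unit ball with $|v_i|,|w_i|\ge\tau>0$ for $i\in S$. Put $\Delta_i=\log|v_i|-\log|w_i|$ for $i\in S$, and define
$$D_S(v,w)=\text{the length of the shortest interval containing }0\text{ and all the }\Delta_i.$$
This is a norm of the vector $\Delta$, lying between $\|\Delta\|_\infty$ and $2\|\Delta\|_\infty$. Since $|a-b|\le\frac{a+b}2|\log a-\log b|$ for $a,b>0$,
$$\|P_S(|v|-|w|)\|\le D_S(v,w)\le2\log(1/\tau).\tag{4.1}$$
Let
$$\rho(\tau)=\min\{\,tf_i'(t)/f_i(t): i\in[m],\ \tau\le t\le1\,\}>0,$$
so that $\log\frac{f_i(b)}{f_i(a)}\ge\rho(\tau)\log\frac ba$ whenever $\tau\le a\le b\le1$.

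**Lemma 4.1 (Expansion).** *For $S,v,w,\tau$ as above, suppose that*
$$\big|\,\|P_Sv\|^2-\|P_Sw\|^2\big|\le2\tau^2D_S(v,w).$$
*Then $D_S(G(v),G(w))\ge(1+\rho(\tau))\,D_S(v,w)$.*

*Proof.* Choose $i,j\in S$ with $\Delta_i$ largest and $\Delta_j$ smallest. If $\Delta_j>0$, then
$$\|P_Sv\|^2-\|P_Sw\|^2\ge w_i^2(e^{2\Delta_i}-1)>2\tau^2\Delta_i=2\tau^2D_S(v,w),$$
contrary to the hypothesis. So $\Delta_j\le0$, and by symmetry $\Delta_i\ge0$. Thus $D_S(v,w)=\Delta_i-\Delta_j$. The denominators in (2.1) cancel in a cross ratio, which gives
$$
\begin{aligned}
D_S(G(v),G(w))&\ge\log\left|\frac{G_i(v)\,G_j(w)}{G_i(w)\,G_j(v)}\right|\\
&=\Delta_i-\Delta_j+\log\frac{f_i(|v_i|)}{f_i(|w_i|)}+\log\frac{f_j(|w_j|)}{f_j(|v_j|)}\\
&\ge(1+\rho(\tau))(\Delta_i-\Delta_j).\qquad\blacksquare
\end{aligned}
$$

### 4.2. Almost everywhere convergence to the hidden basis

*Proof of the second assertion of Theorem 2.2.* By (2.1) we may replace $G$ by $|G|$ and work with nonnegative vectors. Let $\Sigma$ be the set of unit vectors in $\mathbb R^m$ with positive coordinates. Then $G$ maps $\Sigma$, and almost every point of $S^{d-1}$, into $\Sigma$.

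On the unit sphere of $\mathbb R^m$, the gradient $\nabla F$ is Lipschitz and has norm at least some $\lambda>0$. Hence $G$ is $L$-Lipschitz on $\Sigma$ for some $L\ge2$. Choose $\tau\in(0,1)$ with $f_i(\tau)\le\lambda/L$ for all $i$. By (2.1),
$$u\in\Sigma,\quad u_i\le\tau\quad\Longrightarrow\quad G_i(u)\le u_i/L.\tag{4.2}$$
For $S\subset[m]$ with $|S|\ge2$, define the Borel set
$$K_S=\{u\in\Sigma:\ \|Q_Su\|\le\tau^2,\ \text{ and } u_i(n)\ge\tau\text{ for all }i\in S,\ n\ge0\}.$$

*Step 1: every orbit in $\Sigma$ converges to some $e_j$ or enters some $K_S$.* Let $S$ be the set of coordinates that stay above $\tau$ forever. The others tend to $0$ by (4.2), so $S\ne\emptyset$. If $S=\{j\}$, the orbit converges to $e_j$. Otherwise it enters $K_S$.

*Step 2: each $K_S$ is null in $\Sigma$.* Let $v,w\in K_S$ satisfy $Q_Sv=Q_Sw$, and put $D_n=D_S(v(n),w(n))$. By (4.1), $\|v-w\|\le D_0$. The iterates are unit vectors, so (4.2) and the Lipschitz bound give
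$$
\begin{aligned}
\big|\,\|P_Sv(n)\|^2-\|P_Sw(n)\|^2\big|
&=\big|\,\|Q_Sv(n)\|^2-\|Q_Sw(n)\|^2\big|\\
&\le\big(\|Q_Sv(n)\|+\|Q_Sw(n)\|\big)\,\|v(n)-w(n)\|\\
&\le2\tau^2L^{-n}\cdot L^nD_0=2\tau^2D_0.
\end{aligned}
$$
Thus Lemma 4.1 applies at time $n$ whenever $D_n\ge D_0$, and by induction $D_n\ge(1+\rho(\tau))^nD_0$. But $D_n$ is bounded by (4.1). Hence $D_0=0$ and $v=w$.

Fixing $Q_Su$ leaves $P_Su$ free on a sphere of dimension $|S|-1\ge1$. We have shown that $K_S$ meets each such sphere at most once, so $K_S$ is null by Fubini's theorem.

*Step 3: almost no orbit enters any $K_S$.* Let $0<r\le1$. Any two points of $r\Sigma$ have the same norm, so Lemma 4.1 applies to them with $S=[m]$ and with their smallest coordinate as the threshold. Thus $G:r\Sigma\to\Sigma$ never decreases $D_{[m]}$. It is therefore injective, and its inverse is Lipschitz in the coordinates $\log u_i$. Lipschitz maps preserve sets of zero $(m-1)$-dimensional measure, so a null subset of $\Sigma$ has a null preimage in $r\Sigma$.

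Taking $r=1$, we see that the set $B\subset\Sigma$ of points whose orbits enter some $K_S$ is null. Now let $u$ be uniform on $S^{d-1}$. Given $r=\|P_{[m]}u\|$, the vector $|P_{[m]}u|$ is uniform on $r\Sigma$. Hence $G(u)=G(|P_{[m]}u|)$ almost surely lies in $\Sigma\setminus B$, and Step 1 finishes the proof. ∎

### 4.3. Local attraction and the rate of convergence

*Proof of the first assertion of Theorem 2.2, and of Theorem 2.3.* Fix $j\in[m]$. For a unit vector $u$, let $s(u)=\||u|-e_j\|$. Since $s(u)^2=2(1-|u_j|)$,
$$\|Q_{\{j\}}u\|\le s(u)\le\sqrt2\,\|Q_{\{j\}}u\|.\tag{4.3}$$
If $s(u)\le\frac12$, then $\|\nabla F(u)\|\ge\frac12f_j(\frac12)$. So (2.1) gives, for a constant $C$,
$$s(G(u))\le C\,s(u)\max_{i\ne j}f_i(s(u)).$$
The maximum tends to $0$ with $s(u)$, which proves both attraction and superlinear convergence.

If $|g_i(x^{1/r})|$ is convex, then its derivative at $x=t^r$, namely $f_i(t)t^{2-r}/r$, is nondecreasing in $t$. Hence $f_i(t)\le f_i(1)t^{r-2}$, and $s(G(u))=O(s(u)^{r-1})$. ∎

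## 5. The iteration with a perturbed gradient

Following [2], call $F$ *$(\alpha,\beta,\gamma,\delta)$-robust* if these four constants are positive and
$$\beta x^{\delta-1}\le h_i''(x)\le\alpha x^{\gamma-1}\qquad(i\in[m],\ 0<x\le1).$$
This forces $\alpha\ge\beta$ and $\delta\ge\gamma$. Let $\widehat{\nabla F}$ be any measurable map within distance $\epsilon>0$ of $\nabla F$ on the unit ball, and let $\hat G$ be the iteration built from it. We analyze the algorithm of [2].

> **FindBasisElement.** The inputs are earlier estimates $\mu_1,\dots,\mu_k$, a jump size $\sigma>0$, and integers $N_1,N_2,I$.
>
> 1. Take $d-k$ orthonormal vectors orthogonal to $\mu_1,\dots,\mu_k$. Let $x$ be one of them that maximizes $\|\widehat{\nabla F}\|$, and set $u\leftarrow\hat G^{N_1+1}(x)$.
> 2. Perform $I$ *rounds*. In each, draw a uniform unit vector $\xi\perp u$ and set $u\leftarrow\hat G^{N_2}(u\cos\sigma+\xi\sin\sigma)$.
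> 3. Return $\mu_{k+1}=u$.

The procedure **RobustGI-Recovery** calls this routine for $k=0,1,2,\dots$ in turn. To state its guarantee, put
$$\kappa=\frac{\alpha\delta}{\beta\gamma},\qquad\nu=\frac{\delta\epsilon}\beta,\qquad\tau=(4\kappa m^\delta)^{-1/(2\gamma)},\qquad\rho_0=\tau(m\tau^2)^\delta,$$
$$\ell=\big\lceil\log_{1+2\gamma}\log_2(1/\nu)\big\rceil,\qquad T=\big\lceil8\rho_0^{-1}\log(1/\sigma)\big\rceil.$$
If $m=1$, take $T=0$ instead.

**Theorem 5.1.** *Let $F$ be $(\alpha,\beta,\gamma,\delta)$-robust, let $p\in(0,1)$ and $N_1\ge0$, and suppose that*
$$\sigma\le\frac{\tau^2}{4\sqrt{d(1+\delta)}},\qquad\nu\le\frac{\sigma\tau^{2+2\delta}}{64\,d^{1/2+\delta}},\qquad N_2\ge T+3\ell,\qquad I\ge30\Big(m+\log\frac1p\Big).\tag{5.1}$$
*Suppose $k<m$ and $\mu_1,\dots,\mu_k$ lie, up to sign, within $4\sqrt2\,\nu$ of distinct vectors among $e_1,\dots,e_m$. Then with probability at least $1-p/m$ the same holds for $\mu_1,\dots,\mu_{k+1}$.*

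*Consequently, with probability at least $1-p$, the first $m$ outputs of RobustGI-Recovery approximate $e_1,\dots,e_m$, up to sign and order, within $4\sqrt2\,\delta\epsilon/\beta$.*

These $m$ calls evaluate $\widehat{\nabla F}$ a total of $O(m(d+N_1+IN_2))$ times. Section A.4 checks that the hypotheses of [2] imply (5.1). The proof has two ideas.

**Small coordinates return to the noise level.** A jump is too short to lift them over the threshold $\tau$, so no round undoes earlier progress.

**One of two opposite jumps succeeds.** With constant probability, the jumps $\xi$ and $-\xi$ give well separated starting points. By Lemma 4.1, one of the two orbits must then lose a large coordinate.

## Appendix A. Proof details for the perturbed iteration

Multiply $F$ and $\widehat{\nabla F}$ by $\delta/\beta$. This leaves the algorithm unchanged and makes the gradient error at most $\nu$. The bounds on $h_i''$ and their integrals give, for $i\in[m]$,
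$$2t^{2\delta}\le f_i(t)\le2\kappa t^{2\gamma}=\tfrac12m^{-\delta}(t/\tau)^{2\gamma},\qquad tf_i'(t)\ge4\delta t^{2\delta}.\tag{A.1}$$
Hence $\rho(\tau)\ge2\delta\kappa^{-1}\tau^{2\delta-2\gamma}=8\delta(m\tau^2)^\delta$. Also $m\tau^2\le1$ and $\tau\le2^{-1/\gamma}\le\gamma\le\delta$, so $\rho_0\le\min(1,\rho(\tau))$. The hypothesis on $\nu$ reads
$$\eta:=2m^\delta\nu\le\frac{\sigma\tau\rho_0}{32\,d^{1/2+\delta}}.\tag{A.2}$$
Finally, (A.1) and Jensen's inequality give, for nonempty $S\subset[m]$,
$$\|\nabla F(u)\|\ge2|S|^{-\delta}\|P_Su\|^{1+2\delta}.\tag{A.3}$$
In this appendix $u(n)$ means $\hat G^n(u)$.

### A.1. Small coordinates

**Lemma A.1.** *Let $S\subset[m]$ and $R\in\{\sigma,2\sigma\}$, and let $u$ be a unit vector with $\|Q_Su\|\le R$.*

1. *For all $n$, we have $\|Q_Su(n)\|\le R$ and $\|u(n+1)-G(u(n))\|\le\eta$.*
2. *If $P$ is a coordinate projection and $\|Pu(t)\|\le\tau$, then $\|Pu(n)\|\le4|S|^\delta\nu$ for all $n\ge t+3\ell$.*

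*Proof.* Suppose $\|Q_Su(n)\|\le R$. Then $\|P_Su(n)\|^{1+2\delta}\ge(1-4\sigma^2)^{1+\delta}\ge\frac12$, so $\|\nabla F(u(n))\|\ge|S|^{-\delta}>\nu$ by (A.3). The inequality $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|a\|}$ yields
$$\|u(n+1)-G(u(n))\|\le\eta_S:=2|S|^\delta\nu\le\eta.$$
By (2.1) and (A.1), for any coordinate projection $P$ the numbers $a_n=\|Pu(n)\|/\tau$ then satisfy
$$a_{n+1}\le\tfrac12a_n^{1+2\gamma}+\eta_S/\tau.$$
With $P=Q_S$ this gives $\|Q_Su(n+1)\|\le R/2+\eta\le R$. Part 1 follows by induction, and so the recursion holds for all $n$.

If $a_t\le1$, then $a_{t+1}\le\frac34$. Since $a_{n+1}\le\max(a_n^{1+2\gamma},2\eta_S/\tau)$, induction gives
$$a_{t+1+n}\le\max\big((3/4)^{(1+2\gamma)^n},\ 2\eta_S/\tau\big).$$
For $n\ge2\ell$ we have $(1+2\gamma)^n\ge(\log_2\frac1\nu)^2\ge3\log_2\frac1\nu$. The first term is then at most $\nu\le2\eta_S/\tau$, which proves part 2. ∎

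Say that a unit vector $u$ is *carried by* $S$ if $\|Q_Su\|\le\sigma$. A jump moves $u$ by at most $\sigma$. By Lemma A.1, a round that starts at a vector carried by $S$ therefore ends with
$$\|Q_Su\|\le4|S|^\delta\nu\le\sigma/2.\tag{A.4}$$

### A.2. Opposite jumps

**Lemma A.2.** *Suppose a round starts at a vector $u$ carried by $S$, where $|S|\ge2$. With probability at least $3/32$, it ends at a vector carried by $S\setminus\{i\}$ for some $i\in S$.*

*Proof.* Call $\xi$ *successful* if the orbit of $u\cos\sigma+\xi\sin\sigma$ has a coordinate $i\in S$ of modulus at most $\tau$ at some time $n\le T$. By Lemma A.1, that coordinate has modulus at most $\sigma/2$ at the end of the round. With (A.4), this shows that the final vector is carried by $S\setminus\{i\}$.

Since $|S|\ge2$, there is a unit vector $z\perp u$ supported on $S$. The variable $Y=\langle\xi,z\rangle^2$ has $\mathbb EY=1/(d-1)$ and $\mathbb EY^2=3/(d^2-1)$. By the Paley–Zygmund inequality,
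$$\Pr\big[Y\ge\tfrac14\mathbb EY\big]\ge\tfrac9{16}(\mathbb EY)^2/\mathbb EY^2\ge\tfrac3{16}.$$
By symmetry, it suffices to show that $\xi$ or $-\xi$ is successful whenever $|\langle\xi,z\rangle|\ge1/(2\sqrt d)$.

Suppose neither is. Put $v,w=u\cos\sigma\pm\xi\sin\sigma$ and $D_n=D_S(v(n),w(n))$. For $i\in S$, the numbers $v_i$ and $w_i$ exceed $\tau$ in modulus and differ by at most $2\sigma$, so they have the same sign. By (4.1),
$$D_0\ge\|P_S(v-w)\|\ge2\sin\sigma\,|\langle\xi,z\rangle|\ge s:=\frac{\sigma}{2\sqrt d}.$$
By Lemma A.1, $\|P_Sv(n)\|^2$ and $\|P_Sw(n)\|^2$ differ by at most $4\sigma^2\le2\tau^2s$. So Lemma 4.1 applies at each time $n<T$ for which $D_n\ge s$.

At such a time, replacing $\hat G$ by $G$ changes each coordinate in $S$ by at most $\eta\le\tau/2$. It therefore changes the logarithm of its modulus by at most $2\eta/\tau$, and the distance $D_S$ between the two orbits by at most $8\eta/\tau$. By (A.2), this is at most $\rho_0s/2$. Inductively,
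$$D_{n+1}\ge(1+\rho_0)D_n-\rho_0s/2\ge(1+\rho_0/2)D_n\qquad(n<T).$$
Hence $D_T\ge se^{\rho_0T/4}\ge s/\sigma^2\ge2/\tau^2$, which contradicts (4.1). ∎

### A.3. Proof of Theorem 5.1

Relabel so that $\mu_i$ is within $4\sqrt2\,\nu$ of $\pm e_i$ for $i\le k$, and let $S_0=[m]\setminus[k]$.

*The starting point.* The $d-k$ vectors in step 1 span a space that meets $\mathbb R^m$ nontrivially, because $k<m$. One of them has inner product of modulus at least $d^{-1/2}$ with a unit vector in this intersection. By (A.3), (A.2) and the choice of $x$,
$$\|\widehat{\nabla F}(x)\|\ge2m^{-\delta}d^{-1/2-\delta}-\nu\ge m^{-\delta}d^{-1/2-\delta}.$$
For $i\le k$, orthogonality to $\mu_i$ gives $|x_i|\le6\nu\le\tau$, so $|\partial_iF(x)|\le3\nu$ by (A.1). Therefore $\|Q_{S_0}\widehat{\nabla F}(x)\|\le4\nu\sqrt m$. By (A.2) and $\tau\sqrt m\le1$,
$$\|Q_{S_0}\hat G(x)\|\le2\eta\sqrt m\,d^{1/2+\delta}\le\sigma.$$
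By Lemma A.1, the first round starts at a vector carried by $S_0$.

*The rounds.* By (A.4) and Lemma A.2, we can choose sets $S_0\supset S_1\supset\cdots$ such that $S_t$ carries the vector after round $t$. Whenever $|S_t|\ge2$, the next set is smaller with conditional probability at least $3/32$. The expectation of $2^{|S_t|}\mathbf 1_{\{|S_t|\ge2\}}$ is thus multiplied by at most $1-3/64$ in each round. Hence
$$\Pr\big[|S_{I-1}|\ge2\big]\le2^{m-2}e^{-3(I-1)/64}\le2^me^{-3I/64}\le2^{-m}p\le p/m.$$
Outside this event, the last round starts at a vector carried by a single index $j\in S_0$. By (A.4) and (4.3), it ends within $4\sqrt2\,\nu$ of $\pm e_j$. A union bound over the $m$ calls gives the final assertion. ∎

*Remark.* Lemmas A.1 and A.2 remain valid when $\nu$ is raised to the largest value allowed by (5.1). So only the last round needs a length that depends on $\epsilon$. Shortening the other rounds makes the $\log\log(1/\nu)$ term in the running time additive, with no factor of $\log(1/p)$.

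### A.4. Comparison with the original hypotheses

Put $\theta=2^{1/\gamma}\tau$ and $\tau_0=2^{-1/\gamma}\tau$, so that $m\theta^2\le1$ and $\tau_0\le\tau$. The recovery theorems in Section 6 of [2] impose a lower bound on $N_1$ and the following conditions, with unspecified universal constants $C_i$:
$$\sigma\le\frac{C_0\tau_0^2}{\sqrt{d(1+\delta)}},\qquad\nu\le\frac{C_1\sigma\,\tau_0^{4+2\delta}\,\theta^3(m\theta^2)^\delta}{d^{1/2+\delta}},$$
$$N_2\ge C_3\left\lceil\frac{16^{1/\gamma}\sqrt d\;2\log(1/\theta)}{\sigma\,\theta^4(m\theta^2)^\delta}\right\rceil+C_2\ell,\qquad I\ge C_3m\Big\lceil\log\frac mp\Big\rceil.$$
For suitable constants, the conditions on $\sigma$, $\nu$ and $I$ directly imply those in (5.1). So does the condition on $N_2$ when $m=1$.

For $m\ge2$ we have $4^{\delta/\gamma}\le\theta^{-4}$ and $2\log(1/\theta)\ge\log2$. Moreover, $1/\tau$ and $\log(1/\sigma)$ are each at most $\sigma^{-1/2}$. Hence
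$$\frac{\log(1/\sigma)}{\rho_0}=\frac{\log(1/\sigma)}\tau\cdot\frac{4^{\delta/\gamma}}{(m\theta^2)^\delta}\le\frac1{\sigma\,\theta^4(m\theta^2)^\delta},$$
and the condition on $N_2$ implies ours in this case too. Theorem 5.1 therefore contains both the single-vector and the full recovery theorem of [2].
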